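# Learning Convex Partitions and Convex Functions on Fixed-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning from membership queries on the grid $\{0,\ldots,n-1\}^d$, where $d\ge2$ is fixed. We show that every partition of the grid into $k$ convex concepts can be identified in $poly(k,\log n)$ time by asking for the labels of $V+O(k^{2d-1}(\log n)^{\max(1,d-2)})$ points. Here $V$ is the total number of vertices of the convex hulls of the classes. Any learner that is also correct for $k+1$ classes must query all $V$ vertices. For the maximum of $k$ affine functions, the analogous bound is $V+O(k^2)$ value queries.

For every fixed $k\ge3$, both problems have query complexity $\Theta((\log n)^{d-1})$, as does learning a winner-take-all network with $k$ linear units. For $d\ge3$ the complexity is $\Theta(k^{\lceil d/2\rceil}(\log n)^{d-1})$ for such networks when $3\le k\le(\log n)^{1/(2d)}$. The same holds for maxima of $k$ affine functions when $3\le k\le n^{\varepsilon}$, where $\varepsilon=\varepsilon(d)>0$.

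## 1 Introduction

Hegedűs [16] proposed a general approach to learning geometrical concepts over $X_n^d=\{0,\ldots,n-1\}^d$: find the vertices of the convex hull of the target. He expected it to be useful for neural networks with a fixed number of discrete inputs. His general algorithm needs optimization, superset or disjointness queries, and its query bound grows as $m^{\lfloor d/2\rfloor}$ for a target with $m$ vertices. With membership queries, which are all that a black box offers, he could implement it only for a single halfspace, following Shevchenko [22].

The halfspace case has since been studied closely. The query bound was improved in [17], and later to $O((\log n)^{d-1})$. See the thesis [25], which also treats two-valued functions with polyhedral level sets. The teaching dimension of halfspaces is $\Theta((\log n)^{d-2})$ [7].

Work on targets with more than two values has used other settings. Goldberg and Marmolejo-Cossío [13] learn convex partitions of a continuous simplex approximately. This does not give exact identification on a grid, where a class may be a single point hidden between two others. Bressan *et al.* [5] learn pairwise separable classes with the help of stronger "seed" queries. Black *et al.* [4] give tight bounds for partitions into axis-parallel boxes. Algorithms for extracting ReLU networks, such as [10], query real points and assume general position.

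We show that the convex hull approach works with membership queries whenever *all* the classes of the target are convex, and that it costs one query per vertex plus an additive overhead. Let $d\ge2$ be fixed. Our main algorithm learns any partition of $X_n^d$ into $k$ convex concepts, with $V$ vertices in all, from
$$V+O\big(k^{2d-1}(\log n)^{\max(1,d-2)}\big)$$
queries. It is deterministic, runs in $poly(k,\log n)$ time, and needs neither $k$ nor any initial examples. The classes need not be separable by hyperplanes. A learner that allows for one more class has to query every vertex, so the term $V$ is unavoidable for each individual target. For fixed $k\ge2$ and $d\ge3$, the overhead is of lower order than the largest possible $V$. For real-valued targets that are maxima of $k$ affine functions, we reduce the overhead to $O(k^2)$, independently of $n$.

The first result applies to winner-take-all networks (multiclass linear classifiers), nearest-site maps, and linear decision trees with distinct leaf labels. It also applies to the on/off pattern of a feed-forward network of threshold or ReLU gates, when that pattern is what a query returns. The second applies to every ReLU network that computes a convex function, with $k$ the number of its linear pieces.

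We then determine the largest possible $V$ for winner-take-all networks and for convex functions. It is $\Theta(k^{\lceil d/2\rceil}(\log n)^{d-1})$ for $2\le k\le n^\varepsilon$, and this gives the query complexities stated in the abstract. Finally, a randomized algorithm learns winner-take-all networks within a factor $O(\log n)$ of the optimum throughout the range $3\le k\le n^\varepsilon$.

The natural way to use earlier methods is to run an on-line learner and verify each hypothesis at its vertices. This pays for a complete verification after every mistake. Our main tool is a test with only constantly many queries. It either refutes a proposed bounding halfspace for a class, or confines all exceptions to constantly many hyperplanes. We learn those hyperplanes recursively, and so obtain sets that are guaranteed to contain the classes. A vertex of such a set that has the expected label is a vertex of the class itself, so the query spent on it was necessary.

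## 2 Preliminaries

Write $X=X_n^d$, where $n\ge2$, and let $\mathrm{CH}(S)$ be the convex hull of $S$. Hidden constants and degrees of polynomials depend only on $d$, unless $k$ is also said to be fixed. A concept $c\subseteq X$ is *convex* if $\mathrm{CH}(c)\cap\mathbb Z^d=c$. The *vertices* of a finite set are those of its convex hull.

A *convex partition* is a map $f$ from $X$ to a set of labels such that every *class* $c_i=f^{-1}(i)$ is convex. The vertices of $f$ are the vertices of its classes, and $V(f)$ is their number.

For $F:X\to\mathbb R$, a point $x$ is a *vertex* of $F$ if it is the unique minimizer of $F-\mu$ on $X$ for some affine function $\mu$. Equivalently, $(x,F(x))$ is a vertex of the lower convex hull of the graph of $F$. We write $V(F)$ for the number of vertices.

We consider three families of targets, where $\lambda_1,\ldots,\lambda_k$ range over affine functions:

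- $k\text{-PARTITION}_n^d$: convex partitions with at most $k$ nonempty classes.
- $k\text{-WTA}_n^d$: maps sending $x$ to the least $i$ that maximizes $\lambda_i(x)$. These are convex partitions.
- $k\text{-MAX}_n^d$: functions $F(x)=\max_i\lambda_i(x)$.

A *membership query* returns the value of the target at a chosen point of $X$. The learner must determine the target on all of $X$. We write $\mathrm{MEMB}(C)$ for the least worst-case number of queries of a deterministic learner for $C$. Our algorithms store the answers and never repeat a query.

For a compact set $S$, put $w_z(S)=\max_{x,y\in S}z\cdot(x-y)$. The *lattice width* $w(S)$ is the minimum of $w_z(S)$ over nonzero $z\in\mathbb Z^d$. We use the following known facts, all in fixed dimension.

**(F1)** The intersection of a halfspace with $X$ can be defined by an inequality with integer coefficients of magnitude $poly(n)$. The intersection of $O(1)$ halfspaces with $X$ has $O((\log n)^{d-1})$ vertices ([9]; see [16, Lemma 4.2 and Corollary 4.3]).

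**(F2)** Given a system of strict or weak rational linear inequalities with a bounded solution set, one can in polynomial time list the vertices of its set of integer solutions, or find that this set is empty [9, 15, 20].

**(F3)** If finitely many convex sets in $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have none [11].

**(F4)** There is an integer $\phi=\phi(d)$ such that every convex body of lattice width at least $\phi$ contains an integer point (the flatness theorem; see [18]).

**(F5)** For fixed $e$, an $e$-dimensional polytope with $m$ facets has a triangulation with $O(m^{\lfloor e/2\rfloor})$ simplices (see [7, Lemma 1]).

**(F6)** A closed halfspace containing the centroid of a convex body contains at least a third of its volume [14].

The lattice width of a rational polytope, and a vector attaining it, can be computed in polynomial time by integer programming [20].

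Call a map on $X$ *explicit* if it is given by a list of rational hyperplanes and a value for each face of their arrangement. There are polynomially many faces. By (F2), we can therefore compute the convex hull of any level set of an explicit map in polynomial time.

## 3 Learning convex partitions

We first identify the queries that cannot be avoided.

**Lemma 3.1.** *A deterministic learner for $(k+1)\text{-PARTITION}_n^d$, run on a target $f\in k\text{-PARTITION}_n^d$, queries every vertex of $f$.*

**Proof:** Deleting a vertex from a convex concept leaves a convex concept. Giving that vertex a new label therefore produces an admissible target that differs from $f$ nowhere else. ∎

A single convex concept can have $\Omega(n^{d(d-1)/(d+1)})$ vertices [2]. Also, the hulls of two classes may intersect, as the diagonals of a unit square do. So it is not immediate that $V(f)$ is small. The next lemma takes the place of separation by a hyperplane.

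**Lemma 3.2.** *Let $Q,Q'$ be rational polytopes with no common integer point. In polynomial time one can find polyhedra $P\supseteq Q$ and $P'\supseteq Q'$, defined by at most $2^d$ inequalities in all, with no common integer point.*

**Proof:** Apply (F3) to the inequalities defining $Q$ and $Q'$. A suitable subsystem is found by trying all of those with at most $2^d$ members and testing each for integer solutions [20]. ∎

A *simplicial cover* of $f$ is a family of simplices in $[0,n-1]^d$, of any dimensions, which covers $X$ and has $f$ constant on the grid points of each simplex. Let $\sigma(f)$ be the least size of such a cover.

**Lemma 3.3.** *For $f\in k\text{-PARTITION}_n^d$, we have $\sigma(f)=O(k^{\lfloor d/2\rfloor+1})$ and $V(f)=O(\sigma(f)(\log n)^{d-1})$.*

**Proof:** By Lemma 3.2, for $i\ne j$ some intersection of at most $2^d$ halfspaces contains $c_i$ and misses $c_j$. Hence $c_i$ is the set of integer points of a polytope in $[0,n-1]^d$ with $O(k)$ facets. Triangulating these $k$ polytopes by (F5) gives the first bound.

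A vertex of $f$ that lies in a simplex $\Delta$ of a cover is a vertex of $\Delta\cap X$. The second bound follows from (F1). ∎

We will guess the classes with an on-line algorithm, which extends the version-space method of Maass and Turán [21]. A *counterexample* to a hypothesis $g$ is a labelled point $(x,f(x))$ with $g(x)\ne f(x)$.

**Lemma 3.4.** *There is a deterministic algorithm that maintains an explicit hypothesis and updates it upon receiving a counterexample. For any target in $k\text{-PARTITION}_n^d$, it receives $O(k^2\log n)$ counterexamples and uses $poly(k,\log n)$ time in all.*

**Proof:** First suppose that the target is a concept, namely an intersection of $r=2^d$ halfspaces over $X$. A vector $a\in\Omega=[-1,1]^{d+1}$ describes the halfspace $a\cdot(x,1)>0$. Let $W\subseteq\Omega^r$ consist of the tuples whose intersection agrees with the counterexamples received so far. By (F1), after shifting thresholds by $1/2$ and scaling, the target is described by every tuple in some cube of side $n^{-O(1)}$. Thus $\mathrm{vol}(W)\ge n^{-O(1)}$ at all times.

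The hyperplanes $a\cdot(x,1)=0$ of the counterexamples cut $\Omega$ into polynomially many convex cells. Up to measure zero, $W$ is a union of products of $r$ cells. Let each product vote for the concept described by the centroids of its factors, with weight equal to its volume. The weighted majority is an explicit hypothesis, computable in polynomial time.

If the majority is wrong at $x$, then products carrying at least half of the volume vote wrongly. In each of them, by (F6), at least a fraction $3^{-r}$ of the tuples agree at $x$ with all $r$ centroids. These tuples leave $W$. Each counterexample therefore multiplies $\mathrm{vol}(W)$ by at most $1-3^{-r}/2$, and there are $O(\log n)$ counterexamples.

For a partition, run one copy of this algorithm for each unordered pair $\{i,j\}$ of labels received so far. Its target is an intersection of $r$ halfspaces that contains one of $c_i,c_j$ and misses the other, which exists by Lemma 3.2. We read its prediction as a choice between $i$ and $j$. Let $g(x)$ be the label that wins all its comparisons at $x$, or a dummy symbol if there is none.

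A counterexample either has a new label, or has a label that loses some comparison. In the second case it is a counterexample for that copy. The total is $k+O(k^2\log n)$. ∎

We now give the constant-size test. It examines a cap of constant lattice width, a device also used in integer programming [12].

**Lemma 3.5.** *There is an integer $\omega=\omega(d)$ with the following property. Given a rational polytope $Q$ with $w(Q)\ge\omega$ and a rational closed halfspace $H\supseteq Q$, one can compute in polynomial time a set $T$ of $O(1)$ integer points and a list of $O(1)$ hyperplanes. For every convex set $B$ with $B\cap T=Q\cap T$, all integer points of $B\setminus H$ lie on these hyperplanes.*

**Proof:** Put $R=2d+1$ and $\omega=16R\phi$. Choose an affine function $s$ with nonzero integer gradient such that $\min_Qs=0$ and $\{s\ge0\}\subseteq H$. Let $C_\tau=Q\cap\{s\le\tau\}$, so that $w(C_\tau)\le\tau$.

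Shrinking $C_\tau$ by a factor of two towards a minimizer of $s$ on $Q$ gives a subset of $C_{\tau/2}$. Hence $w(C_\tau)\le2w(C_{\tau/2})$. Starting from $\tau=\max_Qs$, polynomially many halvings therefore give a cap $C=C_\tau$ with
$$\omega\le w(C)<2\omega .$$

Among the simplices spanned by vertices of $C$, take one of largest volume. Use affine coordinates in which it is the standard simplex. Maximality gives $[0,1/d]^d\subseteq C\subseteq[-1,1]^d$. Let $o$ be the centre of the smaller cube. Let $\|\cdot\|$ be $2d$ times the maximum norm in these coordinates, and let $K(p,\rho)$ be the ball of this norm with centre $p$ and radius $\rho$. Then
$$K(o,1)\subseteq C\subseteq K(o,R).$$

Every ball of radius $1/16$ has lattice width at least $\omega/(16R)=\phi$, so it contains an integer point. Tile $K(o,R+2)$ by such balls, and form $T$ by choosing an integer point from each tile. Every ball of radius $1/4$ inside $K(o,R+2)$ contains a tile, and hence a point of $T$.

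Suppose that $B\cap T=Q\cap T$. Then $B$ contains a point from each of the $2^d$ corner tiles of $K(o,1)$. Seen from any point of $K(o,1/2)$, these points occupy all $2^d$ orthants. Consequently $K(o,1/2)\subseteq B$.

We claim that $B\setminus H\subseteq K(o,2R+2)$. Otherwise take $y\in B\setminus H$ outside this ball. Let $p=o+\theta(y-o)$ satisfy $\|p-o\|=R+1$, with $0<\theta<1/2$. Since $s(y)<0$, convexity gives
$$K(p,1/4)\subseteq\theta y+(1-\theta)K(o,1/2)\subseteq B\cap\{s\le\tau\}.$$
The ball $K(p,1/4)$ misses $K(o,R)$, and hence misses $C$. As it lies in $\{s\le\tau\}$, it also misses $Q$. But it contains a point of $T$, which then belongs to $B$ and not to $Q$. This contradiction proves the claim.

Finally, let $z$ attain $w(C)$. Then $w_z(K(o,2R+2))<2\omega(2R+2)$. List the hyperplanes $z\cdot x=t$, $t\in\mathbb Z$, that meet this ball. ∎

**Theorem 3.6.** *For any fixed $d\ge2$, a deterministic algorithm learns every $f\in k\text{-PARTITION}_n^d$ in $poly(k,\log n)$ time with at most*
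$$V(f)+O\big(k^{2d-1}(\log n)^{\max(1,d-2)}\big)$$
*membership queries. The algorithm does not know $k$, and it outputs the vertices of each class.*

**Proof:** We use induction on $d$. In dimension one the classes are intervals, and binary search finds them with $O(k\log n)$ queries. From this base case, or from the induction hypothesis and Lemma 3.3, we have a polynomial time learner in dimension $d-1$ that makes
$$O\big(k^{2d-3}(\log n)^{\max(1,d-2)}\big)\tag{1}$$
queries in all.

*Clearing a hyperplane.* To *clear* a hyperplane is to learn $f$ at all its grid points. If it has any, we can replace it by a hyperplane that contains them and is spanned by grid points. This hyperplane has integer coefficients of magnitude $poly(n)$. A unimodular change of coordinates identifies its integer points with $\mathbb Z^{d-1}$ and places its grid points in a cube of side $poly(n)$.

Label each point of this cube outside $X$ by the first of the $2d$ inequalities of $[0,n-1]^d$ that it violates. Together with $f$, this gives a convex partition of the cube with at most $k+2d$ classes. Thus a hyperplane can be cleared at the cost (1).

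*The algorithm.* The algorithm is shown in Figure 1. The set $Y$ consists of the grid points on the hyperplanes cleared so far, so $f$ is known on $Y$. For each label $i$ we keep a set $A_i\subseteq c_i$ of *anchors*. Line (10) declares certain labels *wide*. At the start of each iteration, the following hold for all distinct wide labels $i,j$:
$$c_i\setminus Y\subseteq P_{ij},\qquad P_{ij}\cap P_{ji}\cap\mathbb Z^d=\emptyset.\tag{2}$$
The polyhedra $P_{ij}$ come from the procedure *Separate*, described below. Enlarging $Y$ preserves (2).

```
The LearnPartition Algorithm
(1)  Y ← ∅; all sets A_i are empty; no label is wide;
(2)  repeat
(3)    for each wide i let
         U_i = (c_i ∩ Y) ∪ {x ∈ X∖Y : x ∈ P_ij for all wide j ≠ i};
(4)    if some x ∈ X∖Y lies in no U_i, then query x
(5)    else query the vertices of the sets U_i until a vertex x
         of some U_i has a label other than i;
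(6)      if there is no such vertex, output the classes and stop;
(7)    i ← f(x); add x to A_i;
(8)    if |A_i| ≤ d, clear a hyperplane containing A_i;
(9)    if |A_i| = d+1, clear every hyperplane {y : z·y = t} with
         z ≠ 0 and t integral, w_z(A_i) < ω and |t − z·x| < ω;
(10)   if |A_i| = d+2, declare i wide and run Separate(i,j)
         for every other wide label j.
```

Figure 1: *Learning a convex partition from membership queries*

*The anchors.* By (2), $c_i\subseteq U_i$ for each wide $i$. Moreover, a point outside $Y$ with a wide label $j$ lies in $U_j$ and in no other $U_i$. All points of $U_i\cap Y$ have label $i$. It follows that the point $x$ reaching line (7) is outside $Y$ and that its label is not wide. Each label thus receives at most $d+2$ anchors, and line (7) is executed at most $(d+2)k$ times.

Since each new anchor is outside $Y$, line (8) makes the first $d+1$ anchors of a label affinely independent. A vector $z$ in line (9) is then determined by the integers $z\cdot(a-x)$, $a\in A_i$, each of absolute value less than $\omega$. So that line clears $O(1)$ hyperplanes.

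The last anchor avoids all of these hyperplanes. For any nonzero integer $z$, therefore, one of two things holds. Either the first $d+1$ anchors have width at least $\omega$ in direction $z$, or the values of $z$ at the last two anchors differ by at least $\omega$. Hence $w(A_i)\ge\omega$ for every wide $i$.

*The procedure Separate$(i,j)$.* All calls share a single run of the algorithm of Lemma 3.4. Let $g$ be its current hypothesis, corrected at the anchors. A counterexample to $g$ is also one to the uncorrected hypothesis. Compute $Q_i=\mathrm{CH}(g^{-1}(i))$ and $Q_j=\mathrm{CH}(g^{-1}(j))$. Both have lattice width at least $\omega$.

We *check* an integer point $y$ against $i$ as follows. If $y\in Q_i$, query at most $d+1$ vertices of $Q_i$ whose hull contains $y$. If $y\in X\setminus Q_i$, query $y$. If $y\notin X$, do nothing. Unless a counterexample to $g$ appears, the convexity of $c_i$ gives
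$$y\in Q_i\iff y\in c_i .$$

If $Q_i$ and $Q_j$ have a common integer point, check it against both labels. This must produce a counterexample. Otherwise, take $P\supseteq Q_i$ and $P'\supseteq Q_j$ from Lemma 3.2. For each halfspace defining $P$, apply Lemma 3.5 to $Q_i$ and check the points of $T$ against $i$. Do the same with $P'$, $Q_j$ and $j$.

Whenever a counterexample appears, update the hypothesis and start a new attempt. If none appears, clear all the hyperplanes supplied by Lemma 3.5 in this attempt, and set $P_{ij}=P$, $P_{ji}=P'$. That lemma, applied with $B=\mathrm{CH}(c_i)$ and $B=\mathrm{CH}(c_j)$, establishes (2).

*Correctness.* When the algorithm stops, every vertex of every $U_i$ belongs to $c_i$. Convexity gives $U_i\subseteq c_i$, and so $U_i=c_i$. All remaining grid points lie in $Y$. Thus $f$ is known everywhere.

*Complexity.* Since $c_i\subseteq U_i$, a vertex of $U_i$ with label $i$ is a vertex of $c_i$. Lines (4) and (5) therefore make at most $V(f)+(d+2)k$ distinct queries.

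An attempt of *Separate* makes $O(1)$ queries, apart from clearing. By Lemma 3.4, there are $O(k^2\log n)$ unsuccessful attempts over the whole run. There are at most $k^2$ successful attempts, and only these clear hyperplanes. Including lines (8) and (9), we clear $O(k^2)$ hyperplanes, each at the cost (1). This gives the stated bound.

All the sets used are level sets of explicit maps of size $poly(k,\log n)$. The running time is therefore polynomial. ∎

For $d=2,3$ and fixed $k\ge2$, the overhead is $O(\log n)$, and this cannot be improved. The partitions defined by a threshold on $x_1$ have at most $2^{d+1}$ vertices, yet some of them require $\log_2(n-1)$ queries.

## 4 Learning convex functions

For a target $F=\max_i\lambda_i$, a query returns a value and does not say which $\lambda_i$ attains it. Theorem 3.6 does not apply, but the vertices play the same role.

**Lemma 4.1.** *Let $F=\max(\lambda_1,\ldots,\lambda_k)$, and let $f$ be the corresponding winner-take-all map. Every vertex $x$ of $F$ is a vertex of $f$. Moreover, one can add an affine function $\lambda_{k+1}$ so that both $F$ and $f$ change at $x$ and nowhere else on $X$.*

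**Proof:** Let $x$ be the unique minimizer of $F-\mu$. On the class of $x$ this function is affine, so $x$ is a vertex of that class. Adding a suitable constant to $\mu$ makes it larger than $F$ at $x$ and smaller than $F$ at all other grid points. ∎

Thus a learner for $(k+1)\text{-MAX}_n^d$ must query every vertex of $F$. Only a number of further queries independent of $n$ is needed.

**Theorem 4.2.** *For any fixed $d\ge1$, a deterministic algorithm learns every $F\in k\text{-MAX}_n^d$, without knowing $k$, from at most*
$$V(F)+(d+1)^{d+1}k(k+1)$$
*membership queries. If the values of $F$ are rational, its running time is polynomial in $k$, $\log n$ and their maximum bit length.*

**Proof:** Fix a representation $F=\max_i\lambda_i$, and call the sets $\{x\in X\mid F(x)=\lambda_i(x)\}$ *pieces*. Put $q=d+1$.

The algorithm maintains a collection of *groups*, initially empty. A group $S$ is an affinely independent set of queried points that are congruent modulo $q$ and lie in a common piece. Let $\lambda_S$ be the affine function on the affine hull $\mathrm{aff}(S)$ that interpolates $F$ on $S$. It is the restriction of some $\lambda_i$. Consequently
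$$g(x)=\max\{\lambda_S(x)\mid S\text{ is a group and }x\in\mathrm{aff}(S)\}$$
satisfies $g\le F$ on $X$. The maximum of the empty set is $-\infty$.

If $g(x)=-\infty$ at some grid point $x$, query $x$. Otherwise, query the vertices of $g$ until one has $F(x)>g(x)$. If there is no such vertex, stop and output $g$.

Unless it stops, the algorithm now has a point $x$ with $F(x)>g(x)$, which it *inserts* as follows. For each group $S$ congruent to $x$ with $x\notin\mathrm{aff}(S)$, we have $|S|\le d$. Query the point
$$y=\frac1q\Big(\sum_{v\in S}v+(q-|S|)x\Big).$$
It belongs to $X$, and it is an average of $S\cup\{x\}$ with positive weights. Test whether $F(y)$ equals the same average of the values of $F$.

The test succeeds exactly when $S\cup\{x\}$ lies in a common piece. One direction follows from convexity. For the other, take $i$ with $\lambda_i(y)=F(y)$. The nonnegative function $F-\lambda_i$ has weighted average zero on $S\cup\{x\}$, so it vanishes there. Add $x$ to the first group that passes the test. If none passes, start a new group $\{x\}$.

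We bound the number of insertions. If $x\in\mathrm{aff}(S)$, then $S\cup\{x\}$ lies in no common piece, since otherwise $g(x)\ge\lambda_S(x)=F(x)$. So when $x$ starts a new group, it shares no piece with any older group of its residue class. Groups only grow, and hence no piece ever contains two groups of one residue class. There are at most $k$ groups in each of the $q^d$ residue classes, and at most $q^{d+1}k$ insertions. Each accounts for at most $k+1$ queries.

Every other query is made at a vertex $x$ of the current $g$ with $g(x)=F(x)$. If $x$ uniquely minimizes $g-\mu$, then it also uniquely minimizes $F-\mu$, because $F\ge g$. So $x$ is a vertex of $F$. This proves the query bound.

Suppose that the algorithm stops, and let $y\in X$. The point $(y,g(y))$ lies on or above the lower hull of the graph of $g$. Thus $y$ is a convex combination $\sum\theta_xx$ of vertices of $g$ with $\sum\theta_xg(x)\le g(y)$. We obtain
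$$F(y)\le\sum\theta_xF(x)=\sum\theta_xg(x)\le g(y)\le F(y),$$
so the output is correct.

For the running time, extend each $\lambda_S$ affinely to $\mathbb R^d$. Consider the arrangement formed by equations for the sets $\mathrm{aff}(S)$ and by the equations $\lambda_S=\lambda_{S'}$. On each face, $g$ is affine or equal to $-\infty$. By (F2), we can find the faces that contain grid points and list the vertices of their sets of grid points. The lower hull of $g$ is determined by the listed points. ∎

## 5 Learning winner-take-all networks

To obtain worst-case query complexities, we need the largest possible number of vertices. We treat winner-take-all networks and convex functions together.

**Lemma 5.1.** *If $f\in k\text{-WTA}_n^d$, then $\sigma(f)=O(k^{\lceil d/2\rceil})$.*

**Proof:** Replace $\lambda_i$ by $\lambda_i-i\delta$ for a small $\delta>0$. This preserves $f$ and removes all ties on $X$. For large $M$, the polytope
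$$\{(x,y)\mid x\in[0,n-1]^d,\ \max_i\lambda_i(x)\le y\le M\}$$
has dimension $d+1$ and at most $k+2d+1$ facets. Triangulate it by (F5). The $d$-dimensional faces of the triangulation that lie in its lower facets project to a simplicial cover of $f$. ∎

For a single polyhedron, lower bounds of order $(\log n)^{d-1}$ are due to Veselov [23], who used averaging, and to Bárány, Howe and Lovász [1]. Chirkov [6] obtained the dependence on the number of inequalities. We need one lattice that works at many corners of a partition at once, and we give a direct averaging argument.

For a prime $p$, choose $a_1,\ldots,a_{d-1},b$ independently and uniformly from $\{0,\ldots,p-1\}$, and put
$$\Lambda=\Big\{x\in\mathbb Z^d\ \Big|\ x_d\equiv b+\sum_{t<d}a_tx_t\pmod p\Big\}.$$
An integer point belongs to $\Lambda$ with probability $1/p$. Two points that are incongruent modulo $p$ both belong to it with probability at most $1/p^2$.

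**Lemma 5.2.** *For fixed $d\ge2$ there is $\eta>0$ such that the following holds for all large primes $p$. Let $u\in\mathbb Z^d$, and let $A$ be a nonsingular integer matrix with entries of magnitude at most $p^\eta$. Put $\Gamma=\{x\mid A(x-u)\ge0\}$. In expectation, $\Omega((\log p)^{d-1})$ points $x$ with $\|x-u\|_\infty\le p^{0.9}$ are unique minimizers of affine functions on $\Gamma\cap\Lambda$.*

**Proof:** Put $s(x)=A(x-u)$ and $D=|\det A|$. The lattice $A\mathbb Z^d$ has index $D$ in $\mathbb Z^d$ and contains $D\mathbb Z^d$. Consider a half-open box in the coordinates $s$ whose side lengths are multiples of $D$. The number of integer points $x$ in it is the product of its side lengths divided by $D$.

Let $J$ be the largest integer with $(2d)^dD^{d-1}2^J\le p/2$. For small $\eta$ we have $J=\Theta(\log p)$. There are $\Omega(J^{d-1})$ integer vectors $(j_1,\ldots,j_d)$ with $0\le j_t\le3J/4$ and $\sum j_t=J$. The corresponding boxes
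$$D2^{j_t}\le s_t(x)<2D2^{j_t}\qquad(t=1,\ldots,d)$$
are disjoint. Each contains $D^{d-1}2^J=\Omega(p)$ integer points.

Fix an integer point $x$ in one of these boxes, and let $h(y)=\sum_ts_t(y)/s_t(x)$. Every $y\in\Gamma$ with $h(y)\le h(x)=d$ satisfies
$$0\le s_t(y)<2dD2^{j_t}\qquad(t=1,\ldots,d).$$
At most $p/2$ integer points satisfy these inequalities. By Cramer's rule, they have $\|y-u\|_\infty=O(p^{(d-1)\eta+3/4})\le p^{0.9}$, so they are pairwise incongruent modulo $p$.

The probability that $x$ belongs to $\Lambda$ and none of the others does is at least $1/p-(p/2)/p^2=1/(2p)$. In that event, $x$ is the unique minimizer of $h$ on $\Gamma\cap\Lambda$. Summing over $x$ and over the boxes proves the lemma. ∎

**Theorem 5.3.** *For any fixed $d\ge2$ there is $\varepsilon>0$ such that, for $2\le k\le n^\varepsilon$, the largest number of vertices of a member of $k\text{-WTA}_n^d$ is $\Theta(k^{\lceil d/2\rceil}(\log n)^{d-1})$. The same holds for $k\text{-MAX}_n^d$.*

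**Proof:** The upper bounds follow from Lemmas 3.3, 4.1 and 5.1. By Lemma 4.1, it suffices to prove the lower bound for functions. Take a prime $p$ between $n^{1/3}$ and $2n^{1/3}$. If $\varepsilon$ is small, the hypothesis makes $p$ as large as we need, and makes $k$ at most a small power of $p$.

Suppose first that $k\ge d+2$. We use the moment curve, as in the classical constructions of large Voronoi diagrams [19]. On $\mathbb R^d$ let
$$\lambda_t(x)=\sum_{j=1}^dt^jx_j-pt^{d+1}\quad(1\le t\le k),\qquad F=\max_t\lambda_t .$$
Let $I\subseteq\{1,\ldots,k\}$ consist of $\lceil d/2\rceil$ pairs of the form $\{2m,2m+1\}$, together with the element $1$ if $d$ is even. There are $\Omega(k^{\lceil d/2\rceil})$ such sets, each of size $d+1$. Write
$$\pi_I(t)=\prod_{i\in I}(t-i)=t^{d+1}-\sum_{j=1}^dv_jt^j+v_0,\qquad u_I=p(v_1,\ldots,v_d).$$
Then $\lambda_t(u_I)=p(v_0-\pi_I(t))$, and $\pi_I(t)\ge1$ for $t\in\{1,\ldots,k\}\setminus I$. So the maximum at $u_I$ is attained exactly by the indices in $I$, and all other functions are smaller by at least $p$.

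The points $u_I$ are therefore distinct elements of $p\mathbb Z^d$. Their neighbourhoods of radius $p^{0.9}$ in the maximum norm are disjoint and lie in $[-p^2,p^2]^d$. Since $dk^dp^{0.9}<p$, only indices in $I$ attain the maximum in the neighbourhood of $u_I$.

Fix $i\in I$, and let $\Gamma_I=\{x\mid\lambda_i(x)\ge\lambda_t(x)\text{ for all }t\in I\setminus\{i\}\}$. This cone has apex $u_I$. Its matrix is nonsingular by Vandermonde's formula, with entries of magnitude at most $k^d$. The cone contains $\{F=\lambda_i\}$, and the two sets coincide in the neighbourhood of $u_I$.

Apply Lemma 5.2 to all the cones $\Gamma_I$. By linearity of expectation, some choice of $\Lambda$ yields $\Omega(k^{\lceil d/2\rceil}(\log p)^{d-1})$ of the points described there. Call them *selected*.

The map
$$\psi(y)=\Big(y_1,\ldots,y_{d-1},\ b+\sum_{t<d}a_ty_t+py_d\Big)$$
is an affine bijection from $\mathbb Z^d$ to $\Lambda$. The preimages of the selected points lie in $[-dp^2,dp^2]^d$, and hence in an integer translate $X'$ of $X$.

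Let $x$ be a selected point that uniquely minimizes the affine function $h$ on $\Gamma_I\cap\Lambda$. For small $\delta>0$, it uniquely minimizes $F-\lambda_i+\delta h$ on the finite set $\psi(X')$. So every selected point gives a vertex of $F\circ\psi$ on $X'$, as required.

For $2\le k<d+2$, take $F(x)=\max(0,x_d)$ and apply Lemma 5.2 to the nonnegative orthant. Obtain $X'$ by translating $X$ in the last coordinate only. The points of $\psi(X')$ with $F(x)=x_d$ then lie in the orthant, and the same argument gives $\Omega((\log n)^{d-1})$ vertices. ∎

**Theorem 5.4.** *Fix $d\ge2$, and let $\varepsilon$ be as in Theorem 5.3.*

*(i) For every fixed $k\ge3$, each of the families $k\text{-PARTITION}_n^d$, $k\text{-WTA}_n^d$ and $k\text{-MAX}_n^d$ has membership query complexity $\Theta((\log n)^{d-1})$.*

*(ii) If $d\ge3$ and $3\le k\le(\log n)^{1/(2d)}$, then*
$$\mathrm{MEMB}(k\text{-WTA}_n^d)=\Theta\big(k^{\lceil d/2\rceil}(\log n)^{d-1}\big).$$
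*If in addition $d$ is odd, the same holds for $k\text{-PARTITION}_n^d$.*

*(iii) If $d\ge3$ and $3\le k\le n^\varepsilon$, then*
$$\mathrm{MEMB}(k\text{-MAX}_n^d)=\Theta\big(k^{\lceil d/2\rceil}(\log n)^{d-1}\big).$$

*(iv) For $3\le k\le n^\varepsilon$, each of the three families requires $\Omega(k^{\lceil d/2\rceil}(\log n)^{d-1})$ queries in expectation, even from a randomized learner with success probability $2/3$.*

**Proof:** Take the function $F$ given by Theorem 5.3 for $k-1$, or its winner-take-all map. By Lemma 4.1, for each vertex $x$ of $F$ there is an admissible target differing from this one only at $x$. With the same random choices, the two runs coincide unless $x$ is queried. Hence $x$ is queried with probability at least $1/3$. This proves (iv), and with it all the lower bounds.

The upper bounds follow from Theorems 3.6 and 4.2, with the vertex bounds of Lemmas 3.3, 4.1 and 5.1. In (ii) we use $k^{2d-1}\le\log n$, and that $\lfloor d/2\rfloor+1=\lceil d/2\rceil$ for odd $d$. In (iii) we use $k^2\le k^{\lceil d/2\rceil}$. ∎

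## 6 Related results

When $k$ is large, the overhead in Theorem 3.6 dominates. A better dependence on $k$ is achieved by the rule of Cohn, Atlas and Ladner [8], analysed for boxes in [4]: query a random point whose label has not yet been deduced. Our analysis combines reflecting sets [9] with Wendel's symmetry argument [24].

**Theorem 6.1.** *For fixed $d\ge2$, a randomized algorithm that never errs learns every $f\in k\text{-PARTITION}_n^d$ in expected $poly(k,\log n)$ time, with $O(\sigma(f)(\log n)^d)$ membership queries in expectation.*

**Proof:** Scan $X$ in uniformly random order. Query a point unless it lies in the hull of previously queried points with a common label. The scan need not be carried out literally. The current hulls have disjoint sets of grid points, so Barvinok's algorithm [3] counts the uncovered points in any box. A uniformly random uncovered point can then be drawn by bisection.

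Take a smallest simplicial cover. At the price of a constant factor, we may assume that the vertices of its simplices have $O(\log n)$ bits. To see this, replace the inequalities of each simplex as in (F1) and intersect with $[0,n-1]^d$. Cover the resulting polytope by the $O(1)$ simplices spanned by its vertices.

Fix a simplex $\Delta$ of the cover. For $x\in\Delta\cap X$, let $D_x=\{u\in\mathbb Z^d\mid x\pm u\in\Delta\}$. The points of $x+D_x$ other than $x$ form pairs symmetric about $x$. Let $N$ be the number of pairs whose earlier member precedes $x$. If $N=j$, then at most $2j$ points of $x+D_x$ precede $x$. Thus $\Pr[N=j]\le(2j+1)/|D_x|$.

Condition on the position of $x$ and on the two positions occupied by each pair. The earlier members of the $j$ pairs are $x\pm u_1,\ldots,x\pm u_j$, with independent uniform signs. If $x$ is queried, it lies outside their hull, so some linear function is positive on all the signed vectors. Since $j$ hyperplanes cut $\mathbb R^d$ into at most $(j+1)^d$ regions, this has probability at most $(j+1)^d2^{-j}$. Summing over $j$ shows that $x$ is queried with probability $O(1/|D_x|)$.

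Define the *type* of $x$ to be the vector of the numbers $\lfloor\log_2\beta_t(x)\rfloor$, where the $\beta_t$ are the barycentric coordinates in $\Delta$ and $\log_20=-\infty$. Every nonzero coordinate is at least $n^{-O(1)}$, and some coordinate is at least $1/(d+1)$. So there are $O((\log n)^d)$ types.

If $x$ and $y$ have the same type, then $2x-y\in\Delta$, and so $y-x\in D_x$. The sum of $1/|D_x|$ over the points of one type is therefore at most one. Summing over types and simplices completes the proof. ∎

By Lemma 5.1, winner-take-all networks are learned with $O(k^{\lceil d/2\rceil}(\log n)^d)$ expected queries. For $3\le k\le n^\varepsilon$, Theorem 5.4(iv) shows that this is within a factor $O(\log n)$ of the optimum. By Lemma 3.3, the same holds for arbitrary convex partitions in odd dimension.

## 7 Discussion and open problems

In fixed dimension, a convex partition or a convex piecewise linear function on the grid can be learned by querying its vertices and a limited number of other points. Convexity cannot simply be dropped. If one class may be nonconvex, the target can single out an arbitrary grid point, and $n^d-1$ queries are needed. Three ReLU gates with output weights of mixed sign already compute such a function. With $t=\sum_jn^{j-1}(x_j-a_j)$, the expression
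$$\max(t+1,0)-2\max(t,0)+\max(t-1,0)$$
is the indicator of the point $a$ on $X$.

Three questions remain open. First, for fixed $k$ and $d\ge4$, the least possible overhead in Theorem 3.6 lies between $\Omega(\log n)$ and $O((\log n)^{d-2})$. What is its order? Second, does Theorem 5.4(ii) extend to all $k\le n^\varepsilon$? Theorem 6.1 misses this by one logarithmic factor and uses randomness. Third, in even dimension our bounds on the number of vertices of a general convex partition differ by a factor of $k$. Can classes with overlapping hulls have substantially more vertices than those of a winner-take-all network?
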